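\documentclass[leqno,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PO}{\mathring{\mathbb P}}
\newcommand{\EO}{\mathring{\mathbb E}}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\|#1\|_{*}}
\renewcommand{\phi}{\varphi}

\title{The Gauss-Galerkin method in one-dimensional nonlinear filtering:\\ well-posedness and sharp convergence rates}
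\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N$-point Gauss-Galerkin approximation of a scalar diffusion with Lipschitz, possibly degenerate, coefficients and finite initial moments. We prove that it exists for all time. If the diffusion coefficient is $O(|x|^{1/2})$ at infinity, the Wasserstein error is at most a constant divided by a partial Carleman sum, so the method converges whenever the initial law satisfies Carleman's condition. For a bounded Lipschitz observation function and an initial law of infinite support, the same rate holds in mean for the nonlinear filter, uniformly in the observation step and also in continuous time. Examples with a Brownian signal show that the rate cannot be improved in general.
\end{abstract}

\section{Introduction}

The Gauss-Galerkin method of Dawson \cite{dawson} replaces the law of a scalar diffusion $\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t$ by $N$ weighted particles. The weights and positions move so that the Fokker-Planck equation holds for all polynomials of degree at most $2N-1$.

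Campillo \cite{campillo} extended the method to nonlinear filtering. His Theorems 2.1 and 3.1 give weak convergence, without a rate, for the Fokker-Planck equation and for the filter with a fixed observation step $\Delta$. They assume that $b$ and $\sigma^2$ are bounded and Lipschitz, that $\sigma^2$ is bounded away from zero, and that $X_0$ has an exponential moment. Existence of the particle system is taken for granted. With continuous time observation, convergence is obtained along an unspecified sequence $N(\Delta)$, whose choice is left open.

HajJafar \cite{hajjafar} wrote the method as a differential system for the weights and positions. According to the account of Alecio \cite{alecio}, who studies its stationary solutions, positivity of the weights and the order of the particles are preserved along solutions. This does not by itself exclude a collision in finite time. The convergence theorem used in \cite{alecio} is still that of Dawson and Campillo. Zhao and Sarmavuori \cite{zhao} prove qualitative convergence of a related moment filter with discrete time observation, in any dimension. Bal, Ma, Zhang and Zhang \cite{bal} obtain rates for other moment closures on the torus, with smooth data and a diffusion matrix of small oscillation. We know of no earlier rate for the Gauss-Galerkin equations with general coefficients.

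In Section \ref{s2} we show that the particles never collide when $b$ and $\sigma$ are Lipschitz. If moreover $\sigma(x)=O(|x|^{1/2})$, we bound the error in every Wasserstein distance by $C/\Lambda_N$, where for bounded $\sigma$
\[
 \Lambda_N=\sum_{k=1}^N\frac1{\max\bigl(\sqrt k,\ \|X_0\|_{L^{2k}}\bigr)}\,.
\]
This is $N^{-1/2}$ for sub-Gaussian initial laws, and at worst $1/\log N$ under the assumptions of \cite{campillo}. Ellipticity and boundedness of the coefficients are no longer needed, and Carleman's condition replaces the exponential moment.

In Section \ref{s3} we treat the filter. For a bounded Lipschitz observation function and an initial law of infinite support, the mean error is at most $C/\Lambda_N$ with $C$ independent of $\Delta$. The Gauss-Galerkin approximation of the Zakai equation is then well posed and has the same rate. The approximation based on sampled observations is within $C(1/\Lambda_N+\sqrt\Delta)$ of the continuous time filter, so no relation between $N$ and $\Delta$ is required. These continuous time bounds hold in every $L^p$; we do not claim them for every observation path. Section \ref{s4} contains matching lower bounds and counterexamples. Throughout, the differential equations for the particles are solved exactly.

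Several tools are borrowed. We use Bang's argument for quasianalytic functions \cite{bang,nsv}, the regularization of Fokker-Planck equations and the superposition principle \cite{figalli,trevisan}, and a weighted particle representation in the spirit of \cite{kx}. Partial Carleman sums were used in \cite{km} to compare two fixed laws with the same first moments. The main additions are a differential inequality for the Hankel determinant, and a regularization which turns the approximate solution into an \emph{exact} solution of a nearby equation.

\medskip
We use the following notation:
\begin{center}
\begin{tabular}{ll}
$\br{\mu,\phi}$ & the integral of $\phi$ against $\mu$,\\
$\PP_n$ & the polynomials of degree at most $n$,\\
$\WW_p$ & the Wasserstein distance of order $p$,\\
$|\phi|_j$ & $\sup_x\,(1+|x|)^{-j}\,(|\phi|+|\phi'|+|\phi''|)(x)$,\\
$\CC_r$ & the $\phi$ with $|\phi(0)|\le1$ and $|\phi(x)-\phi(z)|\le|x-z|(1+|x|+|z|)^r$,\\
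$\tn{U}$ & $(\E\sup_{t\le T}|U_t|^2)^{1/2}$, which is $\sup_{t\le T}|U_t|$ for deterministic $U$.
\end{tabular}
\end{center}
Unless otherwise stated, $c$ and $C$ are positive constants which may depend on the model, on the horizon $T$ and on fixed exponents, but not on $N$, $\Delta$ or running indices.

\section{Approximation of the Fokker-Planck equation}\label{s2}

\subsection{The Gauss-Galerkin equations}

Let $\mu_t$ be the law of the solution of
\begin{equation}\label{sde}
 \dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t\,,\quad 0\le t\le T\,,\quad X_0\sim\mu_0\,,
\end{equation}
and put $a=\sigma^2$, $\LL\phi=b\,\phi'+\frac12a\,\phi''$. The law of $X$ depends on $\sigma$ only through $a$, so we take $\sigma=\sqrt a$. We assume:
\begin{description}
\item[(A1)] $b$ and $\sigma$ are Lipschitz, and $\mu_0$ has finite moments of all orders.
\end{description}
A \emph{positive solution of order $N$} is a measurable family of probability measures $(\mu^N_t)_{t\le T}$, with $\sup_t\br{\mu^N_t,x^{2N}}<\infty$, such that
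\begin{equation}\label{gg}
 \br{\mu^N_t,\pi}=\br{\mu_0,\pi}+\int_0^t\br{\mu^N_s,\LL\pi}\,\dd s\,,\quad t\le T\,,\quad\pi\in\PP_{2N-1}\,.
\end{equation}
It is a \emph{Gauss-Galerkin solution} if each $\mu_t^N$ is carried by at most $N$ points. For $\mu=\sum_{i=1}^Nw_i\delta_{x_i}$, put
\[
 D(\mu)=\det\bigl(\br{\mu,x^{i+j}}\bigr)_{0\le i,j<N}=\prod_iw_i\prod_{i<j}(x_i-x_j)^2\,,\qquad U(\mu)=\br{\mu,1+x^{2N}}\,.
\]

\begin{theorem}\label{t:wp}
Under {\rm(A1)}, a Gauss-Galerkin solution exists for every $N$ and $T$. If the support of $\mu_0$ has at least $N$ points, the solution is unique, has exactly $N$ atoms at all times, and satisfies
\[
 D(\mu^N_t)\ge e^{-\gamma_Nt}\,D(\mu^N_0)\,,\qquad\gamma_N=\tbinom N2\bigl(2\Lip(b)+\Lip(\sigma)^2\bigr)\,.
\]
\end{theorem}

We identify a point of $\OO=\{(w,x):w_i>0,\ x_1<\dots<x_N\}$ with the measure $\mu=\sum w_i\delta_{x_i}$, whose mass need not be one. Let $\Phi(\mu)\in\R^{2N}$ be the vector of its moments of orders $0,\dots,2N-1$. By Lagrange interpolation, these moments determine a measure among those carried by at most $N$ points. By Hermite interpolation, the differential of $\Phi$ is invertible. Thus $\Phi$ is a diffeomorphism of $\OO$ onto an open set.

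Let $P(x)=\prod_i(x-x_i)$, and let $\ell_i\in\PP_{N-1}$ satisfy $\ell_i(x_j)=\delta_{ij}$. In the Hermite basis, the differential form of \eqref{gg} on $\OO$ is (compare \cite{hajjafar})
\begin{equation}\label{ode}
 \dot w_i=\bigl\langle\mu,\LL\bigl[(1-2\ell_i'(x_i)(x-x_i))\,\ell_i^2\bigr]\bigr\rangle\,,\qquad
 w_i\,\dot x_i=\bigl\langle\mu,\LL\bigl[(x-x_i)\,\ell_i^2\bigr]\bigr\rangle\,.
\end{equation}
This vector field is locally Lipschitz on $\OO$.

\begin{lemma}\label{l:det}
Along any solution of \eqref{ode} in $\OO$,
\[
 \frac{\dd}{\dd t}\log D\ge-\gamma_N\,,\qquad\frac{\dd}{\dd t}U\le C_N\,U\,.
\]
For all $c,C>0$, the set $\{D\ge c,\ U\le C\}$ is relatively compact in $\OO$.
\end{lemma}

\begin{proof}
Freeze the polynomials $\ell_i$ and $P$ at time $t$. The matrix $(\br{\mu_s,\ell_i\ell_j})_{i,j}$ has determinant proportional to $D(\mu_s)$, and equals $\operatorname{diag}(w_i)$ at $s=t$. Hence
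\[
 \frac{\dd}{\dd t}\log D=\sum_i\frac1{w_i}\br{\mu,\LL(\ell_i^2)}\,.
\]
Write $b_i,\sigma_i,a_i$ for the values at $x_i$, and $S_i=\ell_i'(x_i)=\sum_{j\ne i}(x_i-x_j)^{-1}$. We have $\ell_i''(x_i)=S_i^2-\sum_{j\ne i}(x_i-x_j)^{-2}$ and $\LL(\ell^2)=2b\ell\ell'+a(\ell\ell''+\ell'^2)$. Therefore
\[
 \frac{\dd}{\dd t}\log D=\sum_i\bigl(2b_iS_i+2a_iS_i^2\bigr)+\sum_{i\ne j}\Bigl(\frac{w_j}{w_i}\,a_j\,\ell_i'(x_j)^2-\frac{a_i}{(x_i-x_j)^2}\Bigr)\,.
\]
For $i\ne j$ we have $\ell_i'(x_j)=P'(x_j)/\bigl(P'(x_i)(x_j-x_i)\bigr)$, so $\ell_i'(x_j)\,\ell_j'(x_i)=-(x_i-x_j)^{-2}$. The arithmetic-geometric mean inequality now eliminates the weights:
\[
 \frac{w_j}{w_i}\,a_j\,\ell_i'(x_j)^2+\frac{w_i}{w_j}\,a_i\,\ell_j'(x_i)^2\ge\frac{2\sigma_i\sigma_j}{(x_i-x_j)^2}\,.
\]
It follows that
\[
 \frac{\dd}{\dd t}\log D\ge\sum_{i<j}\Bigl(2\,\frac{b_i-b_j}{x_i-x_j}-\frac{(\sigma_i-\sigma_j)^2}{(x_i-x_j)^2}\Bigr)\ge-\gamma_N\,.
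\]

Next, $x^{2N}-P^2\in\PP_{2N-1}$, and $s\mapsto\br{\mu_s,P^2}$ has zero derivative at $s=t$. Thus
\[
 \frac{\dd}{\dd t}U=\br{\mu,\LL(x^{2N}-P^2)}=\br{\mu,\LL x^{2N}}-\br{\mu,aP'^2}\le C_N\,U\,.
\]

Finally, a sequence with $D\ge c$ and $U\le C$ has a subsequence which converges weakly, together with its moments of order at most $2N-1$. The limit is carried by at most $N$ points and has $D\ge c$, so it belongs to $\OO$. Since $\Phi^{-1}$ is continuous, the subsequence converges in $\OO$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:wp}]
If the support of $\mu_0$ has at least $N$ points, its Gauss quadrature $\mu_0^N$ belongs to $\OO$. By Lemma \ref{l:det}, the solution of \eqref{ode} starting there is global and satisfies the stated bound. Any other Gauss-Galerkin solution has a continuous moment vector, and solves \eqref{ode} while that vector lies in the open set $\Phi(\OO)$. It therefore coincides with ours.

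For general $\mu_0$, consider the solutions with initial laws $\mu_0*N(0,1/n)$. Gauss quadrature does not increase the moment of order $2N$, because $x^{2N}-P^2\in\PP_{2N-1}$. By Lemma \ref{l:det}, $U$ is bounded uniformly in $n$ and $t$. The moment vectors are thus uniformly Lipschitz in $t$, and converge uniformly along a subsequence. For each $t$, any weak limit point along this subsequence is carried by at most $N$ points and has the limiting moments, so it is unique. Since $\LL\pi$ is continuous and $O(|x|^{2N-1})$, we can pass to the limit in \eqref{gg}.
\end{proof}

\subsection{Rate of convergence}

We add a growth assumption:
\begin{description}
\item[(A2)] $a(x)\le C\,(1+|x|)^{2-1/\theta}$ for some $\theta\in(0,1]$.
\end{description}
A bounded $\sigma$ corresponds to $\theta=1/2$, and $\sigma(x)=O(|x|^{1/2})$ to $\theta=1$. Define
\[
 M_k=\max\bigl(k^\theta,\ \br{\mu_0,x^{2k}}^{1/2k}\bigr)\,,\qquad\Lambda_N=\sum_{k=1}^N\frac1{M_k}\le N\,.
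\]
Both sequences in the maximum are nondecreasing and $\theta\le1$. By Cauchy's condensation test, $\Lambda_N\to\infty$ is therefore equivalent to Carleman's condition:
\begin{description}
\item[(A3)] $\sum_{k\ge1}\br{\mu_0,x^{2k}}^{-1/2k}=\infty$.
\end{description}

\begin{theorem}\label{t:fp}
Assume {\rm(A1)--(A2)} and let $1\le p<\infty$. For all $N\ge\max(p,2)$, every positive solution of order $N$, and in particular every Gauss-Galerkin solution, satisfies
\[
 \sup_{t\le T}\WW_p(\mu^N_t,\mu_t)\le\frac C{\Lambda_N}\,.
\]
If {\rm(A3)} also holds, the approximation converges in every $\WW_p$, uniformly on $[0,T]$.
\end{theorem}

Hypotheses (H1)--(H4) of \cite{campillo} imply (A1)--(A3) with $\theta=1/2$ and $M_k\le Ck$. So Theorem \ref{t:fp} contains Theorem 2.1 of that paper and gives it the rate $1/\log N$.

The proof rests on four lemmas. We call a sequence $(B_j)_{0\le j\le2N-2}$ \emph{admissible} if it is nondecreasing and log-convex, $B_0\ge1$, and
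\[
 B_{2k}\le(C_0M_k)^{2k}\,,\quad1\le k\le N-1\,,
\]
where $C_0\ge1$ does not depend on $N$ or $\Delta$.

\begin{lemma}\label{l:mom}
The polynomials $V_k=x^{2k}+kM_k^{2k}$ satisfy $|\LL V_k|\le CkV_k$. For any positive solution, the sequence $B_j=\sup_t\br{\mu_0+\mu^N_t,(1+|x|)^j}$ is admissible.
\end{lemma}

\begin{proof}
We have $|\LL V_k|\le Ck(1+|x|)|x|^{2k-1}+2k^2a(x)\,x^{2k-2}$. If $|x|\ge k^\theta$, then (A2) gives $a(x)\le Cx^2/k$, and this bound is at most $Ckx^{2k}$. If $|x|\le k^\theta$, it is at most $Ck^2k^{2k\theta}$. This proves the first claim.

For $k\le N-1$, equation \eqref{gg} and Gronwall's lemma give $\br{\mu^N_t,V_k}\le e^{CkT}(k+1)M_k^{2k}$. Also $(1+|x|)^{2k}\le4^kV_k$. Log-convexity follows from the Cauchy-Schwarz inequality.
\end{proof}

The next lemma is a form of Bang's estimate \cite{bang,nsv}. We prove the version we need.

\begin{lemma}\label{l:bang}
Let $F$ be a $C^n$ map from an interval $I\ni0$ to a Banach space, with $F^{(j)}(0)=0$ for $j\le n$. Suppose that $\|F^{(j)}\|\le A_j$ on $I$ for $j\le n$, where $(A_j)$ is positive and log-convex. Then for $0\le j\le J\le n$,
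\[
 \|F^{(j)}(\xi)\|\le e^{j-J}A_j\quad\text{if }\xi\in I\,,\ \ |\xi|\le\frac1e\sum_{l=J+1}^n\frac{A_{l-1}}{A_l}\,.
\]
\end{lemma}

\begin{proof}
We use descending induction on $J$, the case $J=n$ being trivial. Suppose that the bounds for $J$ hold at $\xi$. Let $\xi+u\in I$ with $|u|\le A_{J-1}/(eA_J)$, and let $j<J$. Log-convexity gives $A_{j+l}\le A_j(A_J/A_{J-1})^l$ for $j+l\le J$. Taylor's formula, with the remainder estimated by means of $A_J$, yields
\[
 \|F^{(j)}(\xi+u)\|\le\sum_{l=0}^{J-j}e^{j+l-J}A_{j+l}\frac{|u|^l}{l!}\le e^{j-J}A_j\sum_{l\ge0}\frac1{l!}=e^{j-(J-1)}A_j\,.\qedhere
\]
\end{proof}

We now need a kernel which is both band-limited and strictly positive. Let $g(x)=(x-\sin x)/x^3$. This function lies between two positive multiples of $(1+x^2)^{-1}$, and
\begin{gather*}
 g(x)=\tfrac12\int_0^1(1-u)^2\cos(ux)\,\dd u\,,\qquad xg(x)=\int_0^1(1-u)\sin(ux)\,\dd u\,,\\
 x^2g(x)=1-\int_0^1\cos(ux)\,\dd u\,.
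\end{gather*}
Fix an integer $m\ge2$. Let $\kappa$ be the probability density proportional to $g^m$, and $\kappa_\eps(x)=\eps^{-1}\kappa(x/\eps)$. Then
\begin{equation}\label{ker}
 c\le(1+x^2)^m\kappa(x)\le C\,,\qquad|\kappa^{(j)}|\le C\kappa\quad(j\le3)\,.
\end{equation}
Multiplying the formulas above, we obtain finite complex measures $\lambda_l$ on $[-m,m]$ such that
\begin{equation}\label{four}
 x^l\kappa_\eps(x)=\eps^{l-1}\int e^{\ii\xi x/\eps}\,\lambda_l(\dd\xi)\,,\quad0\le l\le2m\,.
\end{equation}

The two remaining lemmas are stated so as to serve in Section \ref{s3} as well. In the first, $R_t\phi$ is a sum of integrals of $\phi$, $\phi'$ and $\phi''$ against signed measures with finite moments up to order $2N-3$. It is either deterministic, or random and right-continuous in $t$.

\begin{lemma}\label{l:res}
Suppose that $R_t$ vanishes on $\PP_{2N-1}$ and that, for an admissible sequence $(B_j)$,
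\begin{equation}\label{Rb}
 \tn{R\phi}\le C\,B_{j+1}\,|\phi|_j\,,\quad0\le j\le2N-3\,.
\end{equation}
There are constants $C_1\le C_2$ such that, if $\Lambda_N\ge C_2$ and $\eps=C_1/\Lambda_N$, the function $\chi_t(x)=R_t\bigl(\kappa_\eps(x-\cdot)\bigr)$ satisfies
\[
 \bigl\|\sup_x|\chi(x)|/\kappa(x)\bigr\|_*\le C\,e^{-c\Lambda_N}\,.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_N$ and $n=2N-4$. The map $\xi\mapsto e^{\ii\xi\cdot}$ is $C^n$ for the norm $|\cdot|_{n+1}$, so $F(\xi)=R(e^{\ii\xi\cdot})$ is $C^n$ for $\tn\cdot$. Its derivatives $F^{(j)}(\xi)=R((\ii z)^je^{\ii\xi z})$ vanish at $0$. For $|\xi|\le\Lambda$ they are bounded by the log-convex sequence $A_j=C\,4^j\Lambda^2B_{j+1}$.

Put $u_l=A_{l-1}/A_l\le1$. Carleman's inequality gives
\[
 e\sum_{l=1}^nu_l\ge\sum_{l=1}^n(u_1\cdots u_l)^{1/l}\ge\frac14\sum_{l=1}^nB_{l+1}^{-1/l}\ge\frac14\sum_{k=1}^{N-2}(C_0M_k)^{-1-\frac1{2k-1}}\,.
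\]
For $v\ge1$ we have $v^{-1-1/l}\ge\frac12(v^{-1}-2^{-l})$, as one sees by comparing $v$ with $2^l$. Hence $\sum_{l\le n}u_l\ge c_0\Lambda-C$ for some $c_0\in(0,1]$.

Take $J=\lfloor c_0\Lambda/2\rfloor$ and $c_1=c_0/(4e)$. For large $\Lambda$ we have $2m\le J\le n$ and $\sum_{J<l\le n}u_l\ge c_0\Lambda/4$. Lemma \ref{l:bang} gives
\begin{equation}\label{low}
 \tn{R(z^je^{\ii\xi z})}\le C\Lambda^2e^{-c_0\Lambda/2}\,,\quad j\le2m\,,\quad|\xi|\le c_1\Lambda\,.
\end{equation}
Let $\eps=m/(c_1\Lambda)\le1$. In $(1+x^{2m})\,\kappa_\eps(x-z)$, expand $x^{2m}=(z+(x-z))^{2m}$ and apply \eqref{four}. With $\lambda=\sum_l|\lambda_l|$, Fubini's theorem and \eqref{ker} yield
\[
 \sup_x\frac{|\chi_t(x)|}{\kappa(x)}\le\frac C\eps\sum_{j=0}^{2m}\int_{[-m,m]}\bigl|R_t(z^je^{-\ii\xi z/\eps})\bigr|\,\lambda(\dd\xi)\,.
\]
We conclude by Minkowski's inequality and \eqref{low}.
\end{proof}

For the last lemma, let $0<\eps\le1$ and $\eta=\eps^{2m}$. On an interval $[s,s']$, let $(\rho_t)$ be a measurable family of nonnegative measures with $\sup_t\br{\rho_t,1+x^{2m+2}}<\infty$. Let $(q_t)$ be functions such that $(|q_s|+|q_s'|)/\kappa$ is bounded and
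\begin{gather}
 q_t(x)=q_s(x)+\int_s^t\bigl\langle\rho_u,\LL[\kappa_\eps(x-\cdot)]\bigr\rangle\,\dd u\,,\label{q1}\\
 \tfrac12\eta\kappa\le q_t^\dagger:=q_t-\rho_t*\kappa_\eps\le\tfrac32\eta\kappa\,.\label{q2}
\end{gather}
Add to $\R$ a point $\dagger$, at which all functions are set to zero. Define the probability measures and coefficients
\begin{gather*}
 \Pi_{t,x}(\dd z)=\frac{\kappa_\eps(x-z)\,\rho_t(\dd z)+q^\dagger_t(x)\,\delta_\dagger(\dd z)}{q_t(x)}\,,\\
 \tilde b_t(x)=\br{\Pi_{t,x},b}\,,\qquad\tilde\sigma_t(x)=\br{\Pi_{t,x},a}^{1/2}\,,\qquad e_t=|\tilde b_t-b|+|\tilde\sigma_t-\sigma|\,.
\end{gather*}

\begin{lemma}\label{l:aux}
{\rm(i)} The equation $\dd\tilde X_t=\tilde b_t(\tilde X_t)\,\dd t+\tilde\sigma_t(\tilde X_t)\,\dd W_t$ has unique strong solutions, and its transition kernel from time $s$ to time $t$ maps $q_s\,\dd x$ to $q_t\,\dd x$.

{\rm(ii)} If $\psi$ is Lipschitz and $2\le r\le2m-2$, then
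\[
 \iint|\psi(z)-\psi(x)|^r\,\Pi_{t,x}(\dd z)\,q_t(x)\,\dd x+\int e_t^r\,q_t\,\dd x\le C\eps^r\bigl(1+\br{\rho_t,1}\bigr)\,,
\]
where $C$ depends only on $\psi$, $b$, $\sigma$, $r$ and $m$.
\end{lemma}

\begin{proof}
(i) Here $C'$ may depend on $\eps$, $\rho$ and $q_s$. By \eqref{ker}, $|\kappa_\eps^{(j)}(x-z)|\le C'(1+z^2)^m\kappa(x)$ for $j\le3$. So $q_t$, $(b\rho_t)*\kappa_\eps$, $(a\rho_t)*\kappa_\eps$ and their first derivatives are bounded by $C'\kappa$, while $q_t\ge\eta\kappa/2$. Moreover $|((a\rho_t)*\kappa_\eps)'|\le C'(a\rho_t)*\kappa_\eps$, which gives $|(\tilde\sigma_t^2)'|\le C'\tilde\sigma_t^2$. Hence $\tilde b_t$ and $\tilde\sigma_t$ are bounded and Lipschitz, uniformly in $t$.

Equation \eqref{q1} says exactly that
\[
 \partial_tq=-(\tilde b\,q)'+\tfrac12(\tilde\sigma^2q)''\,.
\]
The mass of $q_t$ is constant, and $t\mapsto q_t$ is continuous in $L^1$. The superposition principle \cite[Theorem 2.6]{figalli}, \cite[Theorem 2.5]{trevisan} states that a weakly continuous probability solution of a Fokker-Planck equation with bounded Borel coefficients is the family of marginals of a solution of the associated martingale problem. That solution is unique here, which proves (i) after normalization.

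(ii) By the definition of $\Pi$ and \eqref{q2}, the double integral is at most
\[
 \Lip(\psi)^r\,\eps^r\,\br{\rho_t,1}\int|x|^r\kappa\,\dd x+\tfrac32\eta\int|\psi|^r\kappa\,\dd x\,.
\]
Both integrals are finite, and $\eta\le\eps^r$. Next, $|\tilde\sigma_t(x)-\sigma(x)|\le\|\sigma-\sigma(x)\|_{L^2(\Pi_{t,x})}$ by the triangle inequality, and the analogous bound holds for $b$. The estimate for $e_t$ follows by Jensen's inequality, taking $\psi=b$ and $\psi=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fp}]
We may take $p\ge2$. Fix $m$ with $2m-2\ge p$. By Lemma \ref{l:mom}, the moments of order $p$ of $\mu^N_t$ are bounded, and so are those of $\mu_t$. We may thus assume that $\Lambda_N$, and hence $N$, exceeds any given constant.

\smallskip\noindent\emph{Step 1: absorbing the residual.} Put
\[
 R_t\phi=\br{\mu^N_t,\phi}-\br{\mu_0,\phi}-\int_0^t\br{\mu^N_s,\LL\phi}\,\dd s\,.
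\]
Since $|b|+a\le C(1+|x|)$, the bound \eqref{Rb} holds with the sequence of Lemma \ref{l:mom}. Take $\eps$ and $\chi$ from Lemma \ref{l:res}, and $\eta=\eps^{2m}$. For large $\Lambda_N$ we have $|\chi_t|\le\eta\kappa/2$. Then
\[
 q_t=\mu^N_t*\kappa_\eps-\chi_t+\eta\kappa
\]
satisfies \eqref{q1} and \eqref{q2} on $[0,T]$, with $\rho=\mu^N$ and $q_0=\mu_0*\kappa_\eps+\eta\kappa$.

\smallskip\noindent\emph{Step 2: coupling.} Let $\zeta$ have density $\kappa$ and be independent of $(X_0,W)$. By an independent coin toss, set
\begin{equation}\label{init}
 \tilde X_0=X_0+\eps\zeta\ \text{ with probability }\tfrac1{1+\eta}\,,\qquad\tilde X_0=\zeta\ \text{ otherwise.}
\end{equation}
Then $\E|\tilde X_0-X_0|^r\le C\eps^r$ for $r\le2m-2$. Solve the equation of Lemma \ref{l:aux} with the same $W$ as in \eqref{sde}. The density of $\tilde X_t$ is $q_t/(1+\eta)$. The Burkholder-Davis-Gundy inequality and Gronwall's lemma give
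\begin{equation}\label{gron}
 \E\sup_t|\tilde X_t-X_t|^p\le C\,\E|\tilde X_0-X_0|^p+C\int_0^T\E\,e_s(\tilde X_s)^p\,\dd s\,,
\end{equation}
where $C$ depends only on $p$, $T$, $\Lip(b)$ and $\Lip(\sigma)$. By Lemma \ref{l:aux}(ii), the right-hand side is at most $C\eps^p$.

\smallskip\noindent\emph{Step 3: removing the regularization.} The law of $\tilde X_t$ is a mixture of $\mu^N_t*\kappa_\eps$, with weight $1/(1+\eta)$, and of the probability density $q_t^\dagger/\eta\le\frac32\kappa$. Hence
\[
 \WW_p\bigl(\mu^N_t,\operatorname{law}(\tilde X_t)\bigr)^p\le C\eps^p+C\eta\,\br{\mu^N_t,1+|x|^p}\le C\eps^p\,.
\]
Since $\eps=C_1/\Lambda_N$, the theorem follows.
\end{proof}

\begin{remark}\label{r:unif}
The constants depend on the initial law only through bounds on its moments of order at most $2N-2$. The theorem therefore holds with the same $\Lambda_N$, uniformly over all finitely supported initial laws whose moments of order $2k\le2N-2$ are at most $(CM_k)^{2k}$.
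\end{remark}

\section{Approximation of the Zakai equation}\label{s3}

\subsection{Observation in discrete time}

Let $\Delta=T/K$ and $t_l=l\Delta$. The signal \eqref{sde} is observed through
\[
 y_l=h(X_{t_l})+v_l\,,\quad l=1,\dots,K\,,
\]
where $h:\R\to\R^d$ is bounded and Borel, and the $v_l$ are independent $N(0,\Delta^{-1}I)$ vectors, independent of $X$. For fixed $\Delta$, any other nondegenerate covariance reduces to this one by a linear change of $h$ and $y_l$. Put
\[
 f_l(x)=\exp\bigl(h(x)\cdot y_l\,\Delta-\tfrac12|h(x)|^2\Delta\bigr)\,.
\]
The unnormalized filter $\rho^\Delta_t$ starts from $\mu_0$, follows the Fokker-Planck equation between observations, and is multiplied by $f_l$ at time $t_l$. Its approximation $\rho^{N,\Delta}_t$ is defined in the same way, with a Gauss-Galerkin solution on each interval. Multiplication by $f_l>0$ preserves the support, so this is possible by Theorem \ref{t:wp}. It is uniquely defined if the support of $\mu_0$ has at least $N$ points.

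The normalized measures are denoted by $\nu^\Delta_t$ and $\nu^{N,\Delta}_t$; the latter is the approximation of \cite{campillo}. For measures $\rho,\rho'$ with normalizations $\nu,\nu'$ we have
\begin{equation}\label{norm}
 \br{\nu'-\nu,\phi}=\frac{\br{\rho'-\rho,\phi}-\br{\nu,\phi}\br{\rho'-\rho,1}}{\br{\rho',1}}\,.
\end{equation}
The rates require one more assumption:
\begin{description}
\item[(A4)] $h$ is bounded and Lipschitz.
\end{description}

\begin{theorem}\label{t:fixed}
Assume {\rm(A1)--(A2)}, and fix $\Delta$ and any sequence $y=(y_1,\dots,y_K)$.

{\rm(i)} If {\rm(A3)} holds and $h$ is almost surely continuous at each $X_{t_l}$, then $\nu^{N,\Delta}_t$ converges weakly to $\nu^\Delta_t$ for all $t\le T$.

{\rm(ii)} If {\rm(A4)} holds, then $\sup_{t\le T}\WW_1(\nu^{N,\Delta}_t,\nu^\Delta_t)\le C(\Delta,y)/\Lambda_N$ for all $N\ge2$.
\end{theorem}

\begin{proof}
We drop $\Delta$ from the notation and let constants depend on $\Delta$ and $y$. Each $f_l$ lies between two positive constants. As in Lemma \ref{l:mom}, we get $\br{\nu^N_t,x^{2k}}\le(CM_k)^{2k}$ for $k\le N-1$. Let $(P_t)$ be the transition semigroup of $X$. By Theorem \ref{t:fp} and Remark \ref{r:unif}, $\WW_2(\nu^N_0,\mu_0)\le C/\Lambda_N$ and
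\begin{equation}\label{step}
 \WW_2\bigl(\nu^N_t,\nu^N_{t_l}P_{t-t_l}\bigr)\le C/\Lambda_N
\end{equation}
for $t_l\le t<t_{l+1}$ and for $t=t_{l+1}^-$.

For (i), weak convergence passes from $t_l$ to these times by \eqref{step} and the Feller property. The measure $\nu_{t_{l+1}^-}$ is equivalent to the law of $X_{t_{l+1}}$, so $f_{l+1}$ is continuous almost everywhere for it. Hence weak convergence also passes through the correction at $t_{l+1}$.

For (ii), let $\mathsf d_r(\nu,\nu')=\sup_{\phi\in\CC_r}|\br{\nu-\nu',\phi}|$. Then $\mathsf d_r\le C\WW_2$ on sets of probability measures with bounded moments of order $2r$. The usual moment estimates for \eqref{sde} give $P_t\CC_r\subset C\,\CC_r$, and (A4) gives $f_l\,\CC_r\subset C\,\CC_{r+1}$. For $r\le K$, $N\ge K+2$ and $t$ as in \eqref{step}, we deduce from \eqref{step} and \eqref{norm} that
\[
 \mathsf d_r(\nu^N_t,\nu_t)\le C\,\mathsf d_r(\nu^N_{t_l},\nu_{t_l})+\frac C{\Lambda_N}\,,\qquad
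 \mathsf d_r(\nu^N_{t_l},\nu_{t_l})\le C\,\mathsf d_{r+1}(\nu^N_{t_l^-},\nu_{t_l^-})\,.
\]
Since $\mathsf d_0=\WW_1$, at most $K$ iterations give (ii). The remaining values of $N$ are covered by the bound on second moments.
\end{proof}

This argument gives no control as $\Delta\to0$. To obtain it we use a reference probability $\PO$, under which $Y$ is a standard $d$-dimensional Wiener process independent of $(X_0,W)$, and
\begin{equation}\label{sample}
 y_l=(Y_{t_l}-Y_{t_{l-1}})/\Delta\,.
\end{equation}
From now on the norms $\|\cdot\|_p$ and $\tn\cdot$ refer to $\PO$.

\begin{theorem}\label{t:unif}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(A4)}, and that $\mu_0$ has infinite support. For every $1\le p<\infty$ there is a constant $C$ such that, for all $N\ge2$ and all $\Delta=T/K$,
\[
 \Bigl\|\sup_{t\le T}\WW_1\bigl(\nu^{N,\Delta}_t,\nu^\Delta_t\bigr)\Bigr\|_p\le\frac C{\Lambda_N}\,.
\]
The same bound holds under the true law of the observations.
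\end{theorem}

Let $\bar\E$ denote integration over the signal and over any auxiliary variables independent of $Y$, with $Y$ fixed. We use the filtration generated by $Y$ and enlarged at time $0$ by all these variables; $Y$ is a Wiener process for it. Write $\EE_t(u)=\exp\bigl(\int_0^tu_s\cdot\dd Y_s-\frac12\int_0^t|u_s|^2\,\dd s\bigr)$.

\begin{lemma}\label{l:lik}
Let $p\ge2$.

{\rm(i)} If $u$ and $u'$ are predictable and bounded by $\|h\|_\infty$, then
\[
 \bigl\|\sup_t\EE_t(u)^{\pm1}\bigr\|_p\le C\,,\qquad\bigl\|\sup_t|\EE_t(u)-\EE_t(u')|\bigr\|_p\le C\sup_s\|u_s-u'_s\|_{2p}\,.
\]

{\rm(ii)} If each $\beta_l$ is a probability measure depending measurably on $y_1,\dots,y_{l-1}$, then $\Gamma_j=\prod_{l\le j}\br{\beta_l,f_l}$ satisfies $\|\max_j\Gamma_j^{\pm1}\|_p\le C$.
\end{lemma}

\begin{proof}
Let $r=\pm p$. We have $\EO\,\EE_T(u)^r\le C$. Also $\EO f_l(x)^r=\exp(\frac12r(r-1)|h(x)|^2\Delta)$, so $\EO\,\Gamma_K^r\le e^{CT}$ by Jensen's inequality and successive conditioning. The processes $\EE(u)$ and $\Gamma$ are positive martingales, and their inverses are submartingales. Doob's inequality gives the maximal bounds. The remaining bound follows from $|e^v-e^{v'}|\le(e^v+e^{v'})|v-v'|$ and the Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities.
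\end{proof}

\begin{proof}[Proof of Theorem \ref{t:unif}]
We again drop $\Delta$ from the notation. With $Z_t=\prod_{t_l\le t}f_l(X_{t_l})$ we have $\br{\rho_t,\phi}=\bar\E[\phi(X_t)Z_t]$. The true law has density $Z_T$ with respect to $\PO$, and $\|Z_T\|_2\le C$. It is therefore enough to work under $\PO$, for every $p\ge2$. Fix $m\ge4p+1$.

\smallskip\noindent\emph{Step 1: moments.} The measure $\rho^N_{t_l^-}$ depends only on $y_1,\dots,y_{l-1}$. So the mass $\br{\rho^N_t,1}$ is a product as in Lemma \ref{l:lik}(ii). For $k\le N-1$, Lemma \ref{l:mom} gives
\[
 \br{\rho^N_t,V_k}\le e^{Ckt}\,\br{\mu_0,V_k}\,\Gamma_{\lfloor t/\Delta\rfloor}\,,
\]
where $\Gamma$ is formed with the normalizations of $V_k\,\rho^N_{t_l^-}$. Hence $B_j=\tn{\br{\mu_0+\rho^N,(1+|x|)^j}}$ is admissible; log-convexity follows from two applications of the Cauchy-Schwarz inequality.

By Lemma \ref{l:lik}, the suprema in $t$ of $\br{\rho^N_t,1}^{\pm1}$, $\br{\nu^N_t,|x|}$ and $\br{\nu_t,|x|}$ are bounded in every $L^r$. In particular,
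\begin{equation}\label{crude}
 \bigl\|\sup_t\WW_1(\nu^N_t,\nu_t)\bigr\|_{2p}\le C\,,
\end{equation}
and we may assume that $\Lambda_N$ is large.

\smallskip\noindent\emph{Step 2: the residual.} The functional
\[
 R_t\phi=\br{\rho^N_t,\phi}-\br{\mu_0,\phi}-\int_0^t\br{\rho^N_s,\LL\phi}\,\dd s-\sum_{t_l\le t}\br{\rho^N_{t_l^-},(f_l-1)\phi}
\]
vanishes on $\PP_{2N-1}$. The sum is a martingale. Since $\|f_l(x)-1\|_2\le C\sqrt\Delta$, its increments have $L^2$ norm at most $C\sqrt\Delta\,B_j|\phi|_j$. Doob's inequality gives \eqref{Rb} with a constant independent of $\Delta$.

Take $\eps$ and $\chi$ from Lemma \ref{l:res}, and put $\eta=\eps^{2m}$ and $q_t=\rho^N_t*\kappa_\eps-\chi_t+\eta\kappa$. Then $q_0=\mu_0*\kappa_\eps+\eta\kappa$, equation \eqref{q1} holds for $\rho^N$ between observations, and
\begin{equation}\label{jump}
 q_{t_l}=q_{t_l^-}+\bigl((f_l-1)\rho^N_{t_l^-}\bigr)*\kappa_\eps\,.
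\end{equation}
In particular $(|q_{t_l}|+|q'_{t_l}|)/\kappa$ is bounded for each observation sequence.

For $0\le l\le K$, let $\Omega_l$ be the event that $|\chi_t|\le\eta\kappa/2$ for all $t\in[0,T]$ with $t<t_{l+1}$. These events decrease, and $\Omega_l$ depends only on $y_1,\dots,y_l$. By Chebyshev's inequality,
\begin{equation}\label{bad}
 \PO(\Omega_K^c)\le C\eta^{-2}e^{-2c\Lambda_N}\le C\eps^{2p}\,.
\end{equation}
On $\Omega_l$, $l<K$, Lemma \ref{l:aux} applies on $[t_l,t_{l+1}]$, with left limits at the right endpoint.

\smallskip\noindent\emph{Step 3: an auxiliary filtering problem.} Choose $\tilde X_0$ as in \eqref{init}, independently of $Y$. For $l=0,\dots,K-1$, proceed as follows, always using the Wiener process $W$ of the signal.
\begin{itemize}
\item On $\Omega_l$, let $\tilde X$ solve the equation of Lemma \ref{l:aux} on $[t_l,t_{l+1}]$. With a new independent uniform variable, draw a point $z$ from $\Pi_{t_{l+1}^-,x}$ at $x=\tilde X_{t_{l+1}}$, and put $\tilde h_{l+1}=h(z)$. Recall that $h(\dagger)=0$.
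\item Off $\Omega_l$, let $\tilde X$ solve \eqref{sde} on this interval, set $e_s=0$ there, and put $\tilde h_{l+1}=h(\tilde X_{t_{l+1}})$.
\end{itemize}
The coefficients are Borel functions of $(y_1,\dots,y_l,t,x)$. So the construction is measurable, and $\tilde h_{l+1}$ is known at time $t_l$ in our filtration. Lemma \ref{l:lik}(i) therefore applies, at the times $t_l$, to the piecewise constant process
\[
 \tilde Z_t=\exp\sum_{t_l\le t}\bigl(\tilde h_l\cdot y_l-\tfrac12|\tilde h_l|^2\bigr)\Delta\,.
\]
We claim that on $\Omega_l$, for $t\in[t_l,t_{l+1}]$ and for $t=t_{l+1}^-$,
\begin{equation}\label{rep}
 (1+\eta)\,\bar\E\bigl[\phi(\tilde X_t)\tilde Z_t\bigr]=\int\phi\,q_t\,\dd x\quad\text{for all Borel }\phi\ge0\,.
\end{equation}
This holds at $t=0$. Between observations $\tilde Z$ is constant, and the identity propagates by the Markov property and Lemma \ref{l:aux}(i). At $t=t_{l+1}$, averaging over $z$ multiplies the density $q_{t^-}$ by
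\[
 \frac{(f_{l+1}\rho^N_{t^-})*\kappa_\eps+q^\dagger_{t^-}}{q_{t^-}}\,,
\]
which equals $q_t/q_{t^-}$ by \eqref{jump}. This proves \eqref{rep}.

\smallskip\noindent\emph{Step 4: comparison of the two problems.} Let $r=4p$, so that $2r\le2m-2$. By \eqref{rep} and Lemma \ref{l:aux}(ii),
\[
 \EO\bigl[e_s(\tilde X_s)^{2r}\tilde Z_s\bigr]\le C\eps^{2r}\,,\qquad
 \EO\bigl[|\tilde h_l-h(\tilde X_{t_l})|^{2r}\tilde Z_{t_l^-}\bigr]\le C\eps^{2r}\,.
\]
Since $\EO\sup_t\tilde Z_t^{-1}\le C$, the Cauchy-Schwarz inequality removes the weights:
\[
 \|e_s(\tilde X_s)\|_r\le C\eps\,,\qquad\|\tilde h_l-h(\tilde X_{t_l})\|_r\le C\eps\,.
\]
Apply \eqref{gron} with exponent $r$ and with $Y$ fixed, and integrate over $Y$. This gives $\|\sup_t|\tilde X_t-X_t|\|_r\le C\eps$. By (A4), $\|\tilde h_l-h(X_{t_l})\|_r\le C\eps$, and Lemma \ref{l:lik}(i) yields $\|\sup_t|\tilde Z_t-Z_t|\|_{2p}\le C\eps$.

On $\Omega_K$, for $\phi\in\CC_0$ and $t\le T$, we deduce from \eqref{q2} and \eqref{rep} that
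\begin{multline*}
 |\br{\rho^N_t-\rho_t,\phi}|\le C\eps\br{\rho^N_t,1}+C\eta\\
 +2\,\bar\E\Bigl[\tilde Z_t\,|\tilde X_t-X_t|+(1+|X_t|)\bigl(|\tilde Z_t-Z_t|+\eta Z_t\bigr)\Bigr]\,.
\end{multline*}
The right-hand side does not depend on $\phi$, and its supremum in $t$ has $L^{3p/2}$ norm at most $C\eps$ by H\"older's inequality. With \eqref{norm} and Step 1 we obtain
\[
 \bigl\|\mathbf 1_{\Omega_K}\sup_t\WW_1(\nu^N_t,\nu_t)\bigr\|_p\le C\eps\,.
\]
The contribution of $\Omega_K^c$ is at most $C\eps$ by \eqref{crude} and \eqref{bad}.
\end{proof}

\subsection{Observation in continuous time}

Suppose now that $\dd Y_t=h(X_t)\,\dd t+\dd V_t$, where $V$ is a standard Wiener process independent of $X$. The true law has density $\EE_T(h(X))$ with respect to $\PO$. By the Kallianpur-Striebel formula, the filter $\nu_t$ is the normalization of the measure $\rho_t$ given by
\begin{equation}\label{ks}
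 \br{\rho_t,\phi}=\bar\E\bigl[\phi(X_t)\,\EE_t(h(X))\bigr]\,,
\end{equation}
which solves the Zakai equation. The Gauss-Galerkin form of that equation is
\begin{equation}\label{zak}
 \br{\rho^N_t,\pi}=\br{\mu_0,\pi}+\int_0^t\br{\rho^N_s,\LL\pi}\,\dd s+\int_0^t\br{\rho^N_s,h\pi}\cdot\dd Y_s\,,\quad\pi\in\PP_{2N-1}\,.
\end{equation}
We write $\nu^N_t$ for the normalization of $\rho^N_t$. We also consider $\nu^{N,\Delta}_t$, computed from the samples \eqref{sample}.

\begin{theorem}\label{t:cont}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(A4)}, and that $\mu_0$ has infinite support. For every $N$, equation \eqref{zak} has a unique continuous $Y$-adapted solution with values in $\OO$. For $1\le p<\infty$, all $N\ge2$ and all $\Delta=T/K$,
\begin{gather}
 \Bigl\|\max_{l\le K}\WW_1\bigl(\nu^{N,\Delta}_{t_l},\nu_{t_l}\bigr)\Bigr\|_p\le C\Bigl(\frac1{\Lambda_N}+\sqrt\Delta\Bigr)\,,\label{joint}\\
 \Bigl\|\sup_{t\le T}\WW_1\bigl(\nu^N_t,\nu_t\bigr)\Bigr\|_p\le\frac C{\Lambda_N}\,.\label{cont}
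\end{gather}
Both bounds also hold under the true law.
\end{theorem}

\begin{proof}
As before, it is enough to work under $\PO$.

\smallskip\noindent\emph{Step 1: well-posedness.} In the coordinates $\Phi$, equation \eqref{zak} is a stochastic differential equation on $\Phi(\OO)$ with locally Lipschitz coefficients. This gives uniqueness.

For existence, add the term $w_i\,h(x_i)\cdot\dd Y$ to the equation for $w_i$ in \eqref{ode}, and start from the Gauss quadrature of $\mu_0$. Moments are linear in $w$, and $x$ has finite variation. So It\^o's formula has no second order term, and the maximal solution satisfies \eqref{zak}. Up to its lifetime, Lemma \ref{l:det} and It\^o's formula give
\[
 D(\rho^N_t)\ge D(\rho_0^N)\,e^{-\gamma_Nt}\prod_{i=1}^N\EE_t(h(x_i))\,,\qquad U(\rho^N_t)\le U(\rho^N_0)\,e^{C_Nt}\,\EE_t(u)\,,
\]
where $u=\br{\rho^N,(1+x^{2N})h}/U(\rho^N)$. All integrands are bounded by $\|h\|_\infty$. Almost every path therefore stays in a compact subset of $\OO$, and the solution exists on $[0,T]$.

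\smallskip\noindent\emph{Step 2: proof of \eqref{joint}.} For $s\in(t_{l-1},t_l]$ we have $\|h(X_s)-h(X_{t_l})\|_r\le C\sqrt\Delta$ for every $r$. By Lemma \ref{l:lik}(i), $\max_l|\EE_{t_l}(h(X))-Z_{t_l}|$ is $O(\sqrt\Delta)$ in every $L^r$. With \eqref{ks}, \eqref{norm} and H\"older's inequality, this gives the classical bound
\[
 \bigl\|\max_l\WW_1(\nu^\Delta_{t_l},\nu_{t_l})\bigr\|_p\le C\sqrt\Delta\,.
\]
Theorem \ref{t:unif} now yields \eqref{joint}.

\smallskip\noindent\emph{Step 3: proof of \eqref{cont}.} Fix $N$ and use the coordinates $z=(\log w,x)$. The processes $\rho^N$ and $\rho^{N,\Delta}$ satisfy
\begin{align*}
 z_t&=z_0+\int_0^t(F+G_0)(z_s)\,\dd s+\int_0^tG(z_s)\,\dd Y_s\,,\\
 z^\Delta_t&=z_0+\int_0^tF(z^\Delta_s)\,\dd s+\sum_{t_l\le t}\Bigl(G_0(z^\Delta_{t_l^-})\,\Delta+G(z^\Delta_{t_l^-})\,(Y_{t_l}-Y_{t_{l-1}})\Bigr)\,.
\end{align*}
Here $F$ is the field \eqref{ode}. The components of $G_0$ and $G$ along $\log w_i$ are $-\frac12|h(x_i)|^2$ and $h(x_i)$, and their other components vanish.

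Suppose first that these fields are bounded and Lipschitz on $\R^{2N}$. Then $z^\Delta_{t_l^-}$ is a function of $z^\Delta_{t_{l-1}}$, and $z^\Delta$ moves by $O(\Delta)$ on $[t_{l-1},t_l)$. As for the Euler scheme, Doob's inequality and Gronwall's lemma give $\EO\max_l|z^\Delta_{t_l}-z_{t_l}|^2=O(\Delta)$.

In general, Step 1 shows that $z$ stays in a fixed compact subset of the domain with probability as close to one as we wish. Cutting off the fields outside a compact neighbourhood of that set shows that $\max_l|z^\Delta_{t_l}-z_{t_l}|\to0$ in probability.

The path $t\mapsto\nu^N_t$ is continuous for $\WW_1$, and so is $t\mapsto\nu_t$, by dominated convergence in \eqref{ks}. Hence the maximum in \eqref{joint} converges in probability, as $\Delta\to0$, to the supremum in \eqref{cont}. Fatou's lemma completes the proof.
\end{proof}

\begin{remark}
Under (A3), the bound \eqref{joint} gives convergence in mean for \emph{every} choice $N(\Delta)\to\infty$. If $\Lambda_N\ge cN^\beta$ for some $\beta>0$, then \eqref{cont} with large $p$ and the Borel-Cantelli lemma give $\sup_t\WW_1(\nu^N_t,\nu_t)=O(N^{-\beta'})$ almost surely, for every $\beta'<\beta$. The same holds for the error in \eqref{joint} along any sequence $\Delta_N=O(N^{-2\beta})$.

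In the numerical example of \cite{campillo}, $b(x)=-x$, $\sigma=\sqrt2$, $\mu_0$ is Gaussian and $h$ is a multiple of $(\cos x,\sin x)$. The drift is unbounded, so the theorems of that paper do not apply. Theorem \ref{t:cont} does, with $\beta=1/2$.
\end{remark}

\section{Sharpness of the results}\label{s4}

\subsection{A lower bound}

\begin{theorem}\label{t:low}
Let $b=0$, $\sigma=1$ and $\theta=1/2$. Let $(\alpha_k)_{k\ge1}$ be nondecreasing, with $\alpha_k\ge\sqrt k$ and $\alpha_{k+1}/\alpha_k$ nonincreasing. There is a law $\mu_0$ of infinite support, with $M_k\le2\alpha_k$, such that for every $t>0$ the Gauss-Galerkin solutions satisfy
\[
 \WW_1(\mu^N_t,\mu_t)\ge c_t\Bigl(\sum_{k=1}^N\frac1{\alpha_k}\Bigr)^{-1}\ge\frac{c_t}{2\Lambda_N}\,,\quad N\ge1\,,
\]
for some $c_t>0$.
\end{theorem}

\begin{proof}
Define polynomials by $p_{-1}=0$, $p_0=1$ and $xp_n=\alpha_{n+1}p_{n+1}+\alpha_np_{n-1}$. By Favard's theorem \cite{akhiezer}, they are orthonormal for some probability measure $\mu_0$, necessarily of infinite support. Multiplication by $x$ has $L^2(\mu_0)$ norm at most $2\alpha_k$ on $\PP_{k-1}$. Hence $M_k\le2\alpha_k$, which gives the second inequality.

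We bound $p_n$ by the standard method of Tur\'an determinants (see for instance \cite{st}). For $|x|\le1/2$ and $n\ge1$, put
\[
 \Theta_n=\alpha_{n+1}p_n^2-x\,p_np_{n-1}+\alpha_np_{n-1}^2\ge\tfrac12\alpha_n(p_n^2+p_{n-1}^2)\,.
\]
Eliminating $p_{n-1}$ with the recurrence gives
\[
 \Theta_{n+1}-\Theta_n=\Bigl(\alpha_{n+2}-\frac{\alpha_{n+1}^2}{\alpha_n}\Bigr)p_{n+1}^2+\Bigl(\frac{\alpha_{n+1}}{\alpha_n}-1\Bigr)x\,p_np_{n+1}\le s_n\Theta_{n+1}\,,
\]
where $s_n=\frac12(\alpha_n^{-1}-\alpha_{n+1}^{-1})$. Since $\sum s_n\le1/2$, we get $\Theta_n\le2\Theta_1\le C$, and so $p_n(x)^2\le C/\alpha_{n+1}$. Put $\Sigma_N=\sum_{k\le N}1/\alpha_k$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{chr}
 \pi(x)^2\le C\,\Sigma_N\,\br{\mu_0,\pi^2}\,,\quad\pi\in\PP_{N-1}\,,\quad|x|\le1/2\,.
\end{equation}

The operator $\LL$ preserves $\PP_{2N-1}$, so $\mu^N_t$ and $\mu_t$ agree on this space. Let $x_i$ be a particle in $I=[-1/4,1/4]$. Applying \eqref{chr} to $\ell_i(\cdot+W_t)$ at the point $x_i-W_t$, we find
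\[
 w_i=\br{\mu_t,\ell_i^2}=\E\br{\mu_0,\ell_i(\cdot+W_t)^2}\ge\frac{\mathbb P(|W_t|\le1/4)}{C\,\Sigma_N}\,.
\]
Thus the number $n$ of particles in $I$ is at most $C_t\Sigma_N$.

Let $\phi$ be the distance to the union of the particles and $\R\setminus I$. This function is $1$-Lipschitz, $\br{\mu^N_t,\phi}=0$, and $\int\phi\,\dd x\ge1/(16(n+1))$. The density of $\mu_t$ is bounded below on $I$, and $\Sigma_N\ge1/\alpha_1$. Hence $\br{\mu_t,\phi}\ge c_t/\Sigma_N$.
\end{proof}

Taking $h=0$ shows that the dependence on $N$ in Section \ref{s3} cannot be improved in general either.

\subsection{Examples}

\noindent(i) \emph{Exact orders.} In Theorem \ref{t:low}, the choice $\alpha_k=\sqrt k$ gives $\mu_0=N(0,1)$ and an error of exact order $N^{-1/2}$. The choice $\alpha_k=k$ gives a model satisfying (H1)--(H4) of \cite{campillo}, with an error of exact order $1/\log N$. This is therefore the best general rate under those hypotheses.

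\smallskip\noindent(ii) \emph{Carleman's condition cannot be dropped.} If $\sum1/\alpha_k<\infty$, for instance if $\alpha_k=k\log^2(k+2)$, the lower bound does not tend to zero. Second moments are bounded, so $\mu^N_t$ does not converge weakly to $\mu_t$ for any $t>0$. For $\alpha_k=k\log(k+2)$ the method still converges, at the exact order $1/\log\log N$.

\smallskip\noindent(iii) \emph{Assumption {\rm(A2)} cannot be dropped.} Let $b=0$, $\sigma(x)=|x|$ and $\mu_0=\delta_1$, so that (A1) and (A3) hold. Again $\LL$ preserves $\PP_{2N-1}$, so for $t>0$ the measure $\mu^N_t$ is the Gauss quadrature of the lognormal law $\mu_t$. This law is not determined by its moments. The sum of the squares of its orthonormal polynomials is therefore bounded on compact sets \cite[Chapters 1--2]{akhiezer}. As in the last proof, the number of particles in $[1,2]$ stays bounded, and $\mu_t^N$ does not converge to $\mu_t$. We do not know whether the exponent $1/2$ in the growth of $\sigma$ is the largest possible.

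\smallskip\noindent(iv) \emph{Some continuity of $h$ is needed.} Theorem 3.1 of \cite{campillo} is stated for bounded measurable $h$, but it requires a condition such as the one in Theorem \ref{t:fixed}(i). Take $b=0$, $\sigma=1$, $\mu_0=N(0,1)$ and $T=\Delta=1$. Let $h$ be the indicator function of the countable set of positive atoms of the measures $\mu^N_1$, $N\ge1$. The exact filter at time $1$ is $N(0,2)$. The approximations converge instead to the law obtained from $N(0,2)$ by multiplying its density by $e^{y_1-1/2}$ on $(0,\infty)$ and normalizing. The two laws differ unless $y_1=1/2$.

\end{document}
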